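# Logarithmic Interpolating Weights Are the Best Nonnegative Weights in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor rules can fit noisy data exactly and still converge at the minimax rate. Xing, Song and Cheng showed this for the weights $1-c\log t$ and conjectured that such a rule has a smaller multiplicative constant than $k$-NN. We study the worst-case integrated squared error over a Hölder ball under uniform design. In this setting we prove the conjecture for every $c>0$ and every dimension $d$, and we determine how far the gain can go. No nonnegative weighting, however it depends on the design, is worth more than multiplying the sample size of $k$-NN by $e/2+O(1/d)$. The weights $-\log t$ attain this bound, and any weighting that nearly attains it is nearly logarithmic. For Lipschitz functions, the best constant with nonnegative weights tends to $0.0119\ldots$ as $d\to\infty$, whereas the minimax constant is asymptotic to $e/(2\pi d)$.

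## 1 Introduction

Many modern learning methods predict well although they reproduce their noisy training labels. Nearest neighbor (NN) rules offer a setting in which this can be analyzed exactly. Belkin, Hsu and Mitra (2018) and Belkin, Rakhlin and Tsybakov (2019) studied local averages with weights that are singular at the query. Xing, Song and Cheng (2018) proposed a logarithmic singularity and derived the rate $n^{-2\alpha/(2\alpha+d)}$ for $\alpha$-Hölder regression functions, $\alpha\le1$. On the strength of simulations, they conjectured that the constant in front of this rate is smaller than that of $k$-NN.

Constants are known in two related problems. For a fixed smooth regression function, Samworth (2012) found the optimal nonnegative rank weights for classification, and Xing, Song and Cheng (2022) showed that mild interpolation improves on $k$-NN. Both works use a second-order Taylor expansion, which is unavailable on the Hölder class. For the worst-case error at a single query, the optimal linear weights go back to Sacks and Ylvisaker (1978); see also Anava and Levy (2016). In both problems the bias is an explicit linear function of the weights.

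This paper treats the worst-case integrated error over the Hölder ball, for which no such formula for the bias is available. Say that a rule has *efficiency* $\lambda$ if optimally tuned $k$-NN needs $\lambda n$ observations to match what the rule does with $n$. We first prove that the weights $1-c\log t$ always have efficiency above one.

Our main result is a lower bound on the risk. It holds at every sample size and for all nonnegative weights, including those that use the directions of the neighbors or choose $k$ locally. It limits the efficiency to
$$\frac e2\,\kappa^2+O(1/d),$$
where $\kappa\le1$ is the cosine of the angle between the weights and the closest logarithmic kernel. The weights $-\log t$ have efficiency $e/2+O(1/d)$, for every $\alpha$. The number $e/2$ also appears when Samworth's regret ratio is converted to sample sizes and $d\to\infty$. What is new is that it bounds every nonnegative weighting in the integrated minimax problem.

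Finally, we compare these rules with arbitrary estimators. For Lipschitz functions, we find the leading term in $d$ of both constants, and nonnegative weights lose a factor of about $d/36$. This part uses Gaussian priors in the manner of Pinsker (1980). Projection methods for Lipschitz functions in high dimension were studied by Hsu et al. (2021) and by Bizeul and Klartag (2025), who obtain minimax rates for sample sizes subexponential in $d$.

## 2 Weighted Algorithms and Model Assumptions

Let $Q=[0,1]^d$, let $v$ be the volume of the Euclidean unit ball, and let $U$ be uniform on that ball. Fix $\alpha\in(0,1]$ and put $\gamma=2\alpha/(2\alpha+d)$.

A *weighted average* is an estimator $\widehat\eta(x)=\sum_{i=1}^nW_i(x)Y_i$, where the $W_i(x)$ are measurable functions of $(x,X_1,\dots,X_n)$ that sum to one. The rule $\widehat\eta_{\phi,k}$ gives the $k$ nearest neighbors of $x$ weights proportional to $\phi(|X_i-x|/r)$, where $r$ is the distance to the $(k+1)$th. We assume the following throughout.

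- **A.0** The function $\phi:(0,1)\to(0,\infty)$ is nonincreasing, and $\mathbb E\phi(|U|)^2<\infty$.
- **A.1** The observations are iid, $X$ is uniform on $Q$, and $Y\mid X\sim N(\eta(X),1)$.
- **A.2** The function $\eta$ lies in the class $\mathcal H$ of functions on $\mathbb R^d$ with $|\eta(x)-\eta(y)|\le|x-y|^\alpha$.

The choice $\phi\equiv1$ is $k$-NN. The choices $\phi_c(t)=1-c\log t$, $c>0$, and $\phi_\infty(t)=-\log t$ interpolate the data.

The worst-case risk is $R(\widehat\eta)=\sup_{\eta\in\mathcal H}\mathbb E\int_Q(\widehat\eta-\eta)^2$. For arrays of weights write $\langle W,W'\rangle=\mathbb E\int_Q\sum_iW_i(x)W_i'(x)\,dx$, with norm $\|W\|$. A weighted average satisfies
$$R(\widehat\eta)=B(W)^2+\|W\|^2,\qquad B(W)^2=\sup_{\eta\in\mathcal H}\mathbb E\int_Q\Big(\eta(x)-\sum_iW_i(x)\eta(X_i)\Big)^2dx.\tag{1}$$
We will repeatedly use the identity
$$\min_{h>0}\big(B^2h^{2\alpha}+Dh^{-d}\big)=\Gamma B^{2(1-\gamma)}D^\gamma,\qquad\Gamma=\gamma^{-\gamma}(1-\gamma)^{-(1-\gamma)}.\tag{2}$$

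## 3 Main Results

### 3.1 Why Over-Fitting Reduces the Worst-Case Bias

The probability density proportional to $\phi(|u|)$ on the unit ball is a mixture of uniform densities on centered balls. It is therefore the law of $\rho U$, with $\rho\in(0,1]$ independent of $U$. Define
$$A_h\eta(x)=\mathbb E\,\eta(x+hU),\qquad A_h^\phi\eta(x)=\mathbb E\,\eta(x+h\rho U),\qquad V_\phi=\frac{\mathbb E\phi(|U|)^2}{(\mathbb E\phi(|U|))^2}.$$
Call a function periodic if it is invariant under a positive multiple of $\mathbb Z^d$, and let $\|\cdot\|_{\rm per}$ be its root mean square over a period cell. Put
$$b_\phi=\sup\{\|\eta-A^\phi_1\eta\|_{\rm per}:\ \eta\in\mathcal H\text{ periodic}\}\in(0,1],$$
and write $b$ for its value at $\phi\equiv1$. The map $\eta\mapsto h^{-\alpha}\eta(h\,\cdot)$ preserves $\mathcal H$. Hence every periodic $\eta\in\mathcal H$ satisfies
$$\|\eta-A_h^\phi\eta\|_{\rm per}\le b_\phi h^\alpha\qquad(h>0).\tag{3}$$
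Since $A_1^\phi=\mathbb EA_\rho$, Minkowski's inequality gives
$$b_\phi\le b\,\mathbb E\rho^\alpha.\tag{4}$$

For $\phi_c$ put $\tau=c/(c+d)$, with $\tau=1$ when $c=\infty$. The variable $-d\log|U|$ is standard exponential, so $V_{\phi_c}=1+\tau^2$. Moreover $-d\log t=\int_t^1s^{-d}\,\mathrm d(s^d)$. Thus $\rho=1$ with probability $1-\tau$, and otherwise $\rho$ is distributed as $|U|$. The bias falls at first order in $\tau$, while the variance rises only at second order.

The usual analysis bounds the bias by $\sum_iW_i|X_i-x|^\alpha$. A cone with apex $x$ attains this bound at one query, but no function attains it at all queries. For $\alpha=1$ it replaces $b$ by $d/(d+1)$, whereas we will see that $b\sim0.451/\sqrt d$. Optimizing that bound therefore gives no lower bound on the risk.

### 3.2 The Constant of Interpolated-NN

The first lemma, proved in the appendix, replaces the random neighborhood by a fixed ball.

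**Lemma 1.** *Fix $d$ and $\phi$, let $W$ be the weights of $\widehat\eta_{\phi,k}$, and let $n\to\infty$.*

*(a) If $k\to\infty$, $k/n\to0$ and $h=(k/(nv))^{1/d}$, then $k\|W\|^2\to V_\phi$ and*
$$\sup_{\eta\in\mathcal H}\mathbb E\int_Q\Big(\sum_iW_i(x)\eta(X_i)-A_h^\phi\eta(x)\Big)^2dx=o(h^{2\alpha}).$$

*(b) If $k/n$ stays bounded away from zero, so does $R(\widehat\eta_{\phi,k})$.*

**Theorem 2 (Interpolation Lowers the Constant).** *For every $d$ and $\phi$,*
$$\lim_{n\to\infty}n^\gamma\min_{1\le k<n}R(\widehat\eta_{\phi,k})=M_d(\phi):=\Gamma\,b_\phi^{2(1-\gamma)}(V_\phi/v)^\gamma.$$
*For every $c\in(0,\infty)$,*
$$\Big(\frac{M_d(\phi_c)}{M_d(1)}\Big)^{1/\gamma}\le\Big(1-\frac\tau{d+1}\Big)^d(1+\tau^2)\le1-\frac{\tau(1-\tau)^2}2<1.\tag{5}$$

*Proof.* Suppose first that $k\to\infty$ and $k/n\to0$. The risk depends only on the restriction of $\eta$ to $Q$. We may therefore take $\eta$ even and 2-periodic in each coordinate, because the map that folds $\mathbb R^d$ onto $Q$ is 1-Lipschitz. By symmetry and (3),
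$$\int_Q(\eta-A_h^\phi\eta)^2=\|\eta-A_h^\phi\eta\|_{\rm per}^2\le b_\phi^2h^{2\alpha}.$$
Conversely, if $\eta_0\in\mathcal H$ is periodic and $\eta=h^\alpha\eta_0(\cdot/h)$, this integral is $h^{2\alpha}(\|\eta_0-A_1^\phi\eta_0\|^2_{\rm per}+o(1))$. Lemma 1(a) now gives
$$R(\widehat\eta_{\phi,k})=(1+o(1))\Big(b_\phi^2h^{2\alpha}+\frac{V_\phi}{nvh^d}\Big).$$
In particular, the minimal risk tends to zero. A minimizing $k$ must then satisfy $k\to\infty$, since $\|W\|^2\ge1/k$, and $k/n\to0$, by Lemma 1(b). The limit follows from (2).

The left side of (5) equals $(b_{\phi_c}/b)^{d/\alpha}(1+\tau^2)$. By (4) and Jensen's inequality,
$$(b_{\phi_c}/b)^{1/\alpha}\le\mathbb E\rho=1-\frac\tau{d+1}.$$
The function $(1-\tau/(d+1))^d$ is convex on $[0,1]$, equals 1 at $\tau=0$, and is at most $1/2$ at $\tau=1$. It is therefore at most $1-\tau/2$. Finally, $(1-\tau/2)(1+\tau^2)=1-\tau(1-\tau)^2/2$. ∎

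We define the **efficiency** of a sequence of estimators as
$$\Big(\frac{M_d(1)}{\limsup_n n^\gamma R(\widehat\eta_n)}\Big)^{1/\gamma}.$$
For the weight function $\phi$ with the best $k$, it equals $(b/b_\phi)^{d/\alpha}/V_\phi$.

### 3.3 A Lower Bound for All Nonnegative Weights

A constant factor in efficiency is a relative change of order $1/d$ in the risk. We have no formula for $b$ that is accurate to this order. Instead we use a function that is almost worst for $k$-NN. Dilating it cannot make it much worse, and this determines how its bias varies with the radius.

In this subsection, $d_0$, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$. Let $\Theta$ be uniform on the unit sphere, and put
$$m(s)=1-\mathbb E\cos(sU_1),\qquad m^\circ(s)=1-\mathbb E\cos(s\Theta_1).$$
Both functions are nonnegative. Polar coordinates give $s^dm(s)=d\int_0^sm^\circ(t)t^{d-1}\,\mathrm dt$, so
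$$m^\circ(s)=m(s)+sm'(s)/d.\tag{6}$$
The following facts are proved in the appendix.

**Lemma 3.** *As $d\to\infty$, $m(t\sqrt d)\to1-e^{-t^2/2}$ uniformly in $t\ge0$. For $d\ge d_0$ and $0\le s\le s'$,*
$$|sm'(s)|+|s^2m''(s)|\le Cm(s),\qquad m^\circ(s')\ge(1-C/d^2)\,m^\circ(s).$$

To a periodic function with Fourier series $\sum_\xi c_\xi e^{\mathrm i\xi\cdot x}$ attach the finite measure $\nu=\sum_\xi|c_\xi|^2\delta_{|\xi|}$. For functions in $\mathcal H$, Parseval's identity and (3) give
$$\|\eta-A_h\eta\|^2_{\rm per}=\int m(h\omega)^2\,\nu(\mathrm d\omega)\le b^2h^{2\alpha}.\tag{7}$$
Fix a periodic $\eta_0\in\mathcal H$ whose measure satisfies $\int m^2\,\mathrm d\nu\ge(1-d^{-2})b^2$, and define
$$G(y)=b^{-2}\int m(e^y\omega)m(\omega)\,\nu(\mathrm d\omega),\qquad G^\circ(y)=b^{-2}\int m^\circ(e^y\omega)m(\omega)\,\nu(\mathrm d\omega).$$

**Lemma 4.** *For $d\ge d_0$,*
$$G(y)\ge1+\alpha y-C(y^2+d^{-2})\qquad(y\le0).\tag{8}$$
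*For every real $y$, with $\ell=(1-yd)_+$,*
$$G^\circ(y)\ge1+\frac\alpha d(2-\ell)-\frac C{d^2}(1+\ell^2).\tag{9}$$

*Proof.* By (7) and Cauchy–Schwarz, $0\le G(y)\le e^{\alpha y}$. Lemma 3 permits differentiation under the integral and gives $|G''|\le CG$. Thus $f(y)=e^{\alpha y}-G(y)$ is nonnegative, $f(0)\le d^{-2}$, and $|f''|\le C$ on $[-1,1]$. Taylor's formula at $y=\pm1/d$ forces $|f'(0)|\le C/d$. For $|y|\le1$ it follows that
$$G(y)=1+\alpha y+O(y^2+d^{-2}),\qquad G'(y)=\alpha+O(|y|+d^{-1}).$$
By (6), $G^\circ=G+G'/d$. On the same interval, therefore,
$$G^\circ(y)=1+\alpha(y+1/d)+O(y^2+d^{-2}).$$
This proves (8) on $[-1,0]$ and (9) on $[-1,1/d]$. For $y<-1$, the right sides of (8) and (9) are negative once $C$ is large, while $G,G^\circ\ge0$. For $y>1/d$ we have $\ell=0$, and Lemma 3 gives $G^\circ(y)\ge(1-C/d^2)G^\circ(1/d)$. ∎

For $s>0$ let $L^s_i(x)=\max\{\log(s/|X_i-x|),0\}$. The closeness of nonnegative weights to a logarithmic kernel is measured by
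$$\kappa(W)=\sup_{s>0}\frac{\langle W,L^s\rangle}{\|W\|\,\|L^s\|}\in[0,1].$$

**Theorem 5 (The Limit of Nonnegative Weighting).** *For every $d\ge d_0$, every $n\ge1$ and every weighted average with nonnegative weights $W$,*
$$R(\widehat\eta)\ \ge\ M_d(1)\Big[n\Big(\frac e2\,\kappa(W)^2+\frac Cd\Big)\Big]^{-\gamma}.$$

*Proof.* Fix $h>0$. Let $O$ be a uniform random orthogonal matrix, and let $T$ be independent and uniform on a period cell of $\eta_0$. The random function $\eta(x)=h^\alpha\eta_0(Ox/h+T)$ belongs to $\mathcal H$.

Fix the design and the query $x$, and put $r_i=|X_i-x|$. Then
$$\begin{aligned}
\mathbb E_{O,T}\Big(\eta(x)-\sum_iW_i\eta(X_i)\Big)^2
&=h^{2\alpha}\sum_\xi|c_\xi|^2\,\mathbb E_O\Big|1-\sum_iW_ie^{\mathrm i\xi\cdot O(X_i-x)/h}\Big|^2\\
&\ge h^{2\alpha}\int\Big(\sum_iW_i\,m^\circ(\omega r_i/h)\Big)^2\nu(\mathrm d\omega)\\
&\ge b^2h^{2\alpha}\Big(\sum_iW_i\,G^\circ\big(\log(r_i/h)\big)\Big)^2.
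\end{aligned}$$
The three steps are Parseval's identity in $T$, Jensen's inequality in $O$, and Cauchy–Schwarz with $\int m^2\,\mathrm d\nu\le b^2$.

Now average over the design and $x$, and apply Jensen's inequality again. Since $W_i\ge0$, we may insert (9). This gives
$$B(W)\ge bh^\alpha\Big(a-\frac\alpha d\langle W,\ell\rangle-\frac C{d^2}\langle W,\ell^2\rangle\Big),\qquad a=1+\frac{2\alpha}d-\frac C{d^2}>0,\tag{10}$$
where $\ell_i=(1-d\log(r_i/h))_+$. Note that $\ell=d\cdot L^s$ for $s=e^{1/d}h$.

Put $k=nvh^d$. Enlarging the range of each $X_i$ from $Q$ to $\mathbb R^d$ gives
$$\mathbb E\sum_i\ell_i^p\le k\int_0^e\log^p(e/u)\,\mathrm du=p!\,ek\qquad(p=2,4).$$
Hence $\langle W,\ell\rangle\le\kappa(W)\|W\|\sqrt{2ek}$ and $\langle W,\ell^2\rangle\le\|W\|\sqrt{24ek}$. Set
$$P=\frac\alpha d\sqrt{2e}\,\Big(\kappa(W)+\frac Cd\Big),$$
which does not depend on $h$. For suitable $C$, (10) becomes
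$$a\le\frac{B(W)}{bh^\alpha}+P\sqrt k\,\|W\|.$$
By Cauchy–Schwarz and (1),
$$a^2\le R(\widehat\eta)\big(b^{-2}h^{-2\alpha}+P^2nvh^d\big).$$
Minimize over $h$, using (2) with $1/h$ in place of $h$:
$$R(\widehat\eta)\ge a^2\Gamma^{-1}b^{2(1-\gamma)}(P^2nv)^{-\gamma}=M_d(1)\big[nP^2(\Gamma/a)^{2/\gamma}\big]^{-\gamma}.$$
Up to factors $1+O(1/d)$, we have $\Gamma^{2/\gamma}=e^2/\gamma^2$, $a^{2/\gamma}=e^2$ and $\gamma=2\alpha/d$. Therefore $P^2(\Gamma/a)^{2/\gamma}=(e/2)\kappa(W)^2+O(1/d)$. ∎

**Corollary 6.** *Let $d\ge d_0$.*

*(a) Uniformly in $c\in(0,\infty]$, the efficiency of $\phi_c$ is $e^\tau/(1+\tau^2)+O(1/d)$.*

*(b) The supremum of the efficiency over all sequences of nonnegative weighted averages is $e/2+O(1/d)$. The weight function $-\log t$ attains it up to $O(1/d)$.*

*(c) Any such sequence with efficiency at least $e/2-\delta$, $\delta\ge0$, satisfies $\liminf_n\kappa(W)^2\ge1-\delta-C/d$.*

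*Proof.* For $\phi_c$ we have $\mathbb E\log\rho=-\tau/d$ and $\mathbb E\log^2\rho=2\tau/d^2$. Test $b_{\phi_c}$ on $\eta_0$, and apply Cauchy–Schwarz and (8):
$$b_{\phi_c}\ge\Big(\int(\mathbb E\,m(\rho\omega))^2\nu(\mathrm d\omega)\Big)^{1/2}\ge b\,\mathbb EG(\log\rho)\ge b\Big(1-\frac{\alpha\tau}d-\frac C{d^2}\Big).$$
By (4), also $b_{\phi_c}\le b(1-\alpha\tau/(d+\alpha))$. Hence $(b/b_{\phi_c})^{d/\alpha}=e^\tau+O(1/d)$, which proves (a). Parts (b) and (c) follow from Theorem 5 and from (a) with $\tau=1$. ∎

**Remark 1.** The function $e^\tau/(1+\tau^2)$ is strictly increasing on $[0,1]$. Thus the efficiency of $\phi_c$ tends to $e/2$ exactly when $c/d\to\infty$. For fixed $c$ it tends to 1.

**Remark 2.** Part (c) forces a logarithmic profile in mean square, but it does not force exact interpolation. By (4), the bounded weight $1-t^\alpha$ has efficiency at least $\frac12\big(\frac{d+2\alpha}{d+\alpha}\big)^{1+d/\alpha}$, which also tends to $e/2$. In high dimension most neighbors have $t$ near 1, where $1-t^\alpha\approx-\alpha\log t$.

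### 3.4 The Distance to the Minimax Constant

Now let $\alpha=1$. We need Lipschitz functions that carry nearly all their energy at a prescribed frequency and have gradient norm near one at most points.

Let $\Xi=\{\xi\in2\pi\mathbb Z^d:|\xi|\le\omega\}$ and $N=|\Xi|$, so that $N\sim v(\omega/2\pi)^d$ as $\omega\to\infty$. Let $e_1,\dots,e_N$ be the real orthonormal trigonometric basis with these frequencies, and put
$$Z=N^{-1/2}\sum_j\zeta_je_j,\qquad\zeta\sim N(0,I_N).$$
The next lemma is proved in the appendix.

**Lemma 7.** *For every $\delta>0$ there are $L$ and $d_1$ with the following property. If $d\ge d_1$ and $\omega$ is large enough in terms of $d$, there is a 1-periodic, 1-Lipschitz function $\eta_Z$, measurable in $\zeta$, such that*
$$\sup|\eta_Z|\le L/\omega,\qquad\mathbb E\|\omega\eta_Z-Z\|_{\rm per}^2\le\delta^2.$$

**Theorem 8 (Sharp Constants for Lipschitz Functions).** *Let $\alpha=1$ and*
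$$c_*=\max_{s>0}\frac{(1-e^{-s})^2}{2s}=0.2036\ldots$$
*In (a) and (b), take either the lower or the upper limit as $n\to\infty$, and then let $d\to\infty$.*

*(a) The quantity $n^\gamma\inf R(\widehat\eta)$, with the infimum over nonnegative weighted averages, tends to $c_*/(2\pi e)=0.0119\ldots$, as does $M_d(1)$.*

*(b) With the infimum over all estimators, it equals $(1+o(1))\,e/(2\pi d)$.*

*(c) For every $\varepsilon\in(0,1]$ there is $\lambda>1$ such that, for all large $d$, some weighted NN rule with negative weights of total size at most $\varepsilon$ has efficiency at least $\lambda^d$.*

The ratio of the constants in (a) and (b) is asymptotic to $c_*d/e^2\approx d/36$. Part (c) shows that Theorem 5 fails if any fixed amount of negative weight is allowed. Its rule is a two-scale extrapolation. Samworth (2012) and Okuno and Shimodaira (2020) use signed weights of this kind to exploit higher smoothness, whereas here the function is only Lipschitz.

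*Proof.* Stirling's formula gives $v^\gamma\sim2\pi e/d$. Also $\Gamma\to1$ and $d^\gamma\to1$.

(a) We show that $db^2\to c_*$. A periodic 1-Lipschitz function has $\int\omega^2\,\nu(\mathrm d\omega)=\|\nabla\eta\|_{\rm per}^2\le1$. Therefore
$$db^2\le\sup_{t>0}\frac{m(t\sqrt d)^2}{t^2}\longrightarrow\sup_{t>0}\frac{(1-e^{-t^2/2})^2}{t^2}=c_*.\tag{11}$$
The convergence follows from Lemma 3, together with $m(t\sqrt d)\le t^2/2$ for small $t$.

For the reverse inequality, apply (3) to $\eta_Z$ with $h=t\sqrt d/\omega$. The operator $I-A_h$ has norm at most 2, so
$$bt\sqrt d\ge\big(\mathbb E\|Z-A_hZ\|_{\rm per}^2\big)^{1/2}-2\delta=\Big(\frac1N\sum_{\xi\in\Xi}m(h|\xi|)^2\Big)^{1/2}-2\delta.$$
As $\omega\to\infty$, the average tends to $\mathbb E\,m(t\sqrt d\,|U|)^2$. As $d\to\infty$, this tends to $(1-e^{-t^2/2})^2$, because $|U|\to1$ in probability. Since $\delta$ and $t$ are arbitrary, $db^2\to c_*$.

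Theorem 2 now gives $M_d(1)\to c_*/(2\pi e)$. By Theorem 5, nonnegative weights improve this constant by a factor of at most $(e/2+C/d)^\gamma$, which tends to 1.

(b) *Upper bound.* Let $\{f_j:j\in\mathbb N_0^d\}$ be the orthonormal product cosine basis of $L^2(Q)$, and let $\theta_j$ be the coefficients of $\eta$. Integration by parts and Bessel's inequality give $\sum_j\pi^2|j|^2\theta_j^2\le\int_Q|\nabla\eta|^2\le1$. Consider
$$\widehat\eta(x)=Y_n+\sum_{\pi|j|\le\omega}f_j(x)\,\frac1{n-1}\sum_{i<n}(Y_i-Y_n)f_j(X_i).$$
Given $Y_n$, its mean is the projection of $\eta$ onto the retained basis functions. The integrated squared bias is thus at most $\omega^{-2}$. Since $\mathbb E[(Y_1-Y_n)^2\mid X_1]\le d+2$, each retained coefficient adds at most $(d+2)/(n-1)$ to the risk. There are $(1+o(1))v(\omega/2\pi)^d$ of them as $\omega\to\infty$. By (2), the best $\omega$ gives
$$\limsup_nn^\gamma R(\widehat\eta)\le\Gamma\Big(\frac{(d+2)v}{(2\pi)^d}\Big)^\gamma\sim\frac e{2\pi d}.$$

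*Lower bound.* Use $\eta_Z$ as a prior, with $\omega$ defined by $v\omega^{d+2}/(2\pi)^d=nd$. Then $N\omega^2\sim nd$ as $n\to\infty$. The mutual information $\mathcal I$ between $\zeta$ and the data is at most the mean Kullback–Leibler divergence from the model $\eta=0$. For large $n$, therefore,
$$\mathcal I\le\frac{nL^2}{2\omega^2}\le\frac{NL^2}d.$$
The Gaussian rate–distortion bound states that every estimate of $\zeta$ has $\mathbb E|\widehat\zeta-\zeta|^2\ge Ne^{-2\mathcal I/N}$ (Cover and Thomas, 2006, Chapter 10). Apply it to the coefficients of $\sqrt N\,\omega\widehat\eta$. Together with Lemma 7, it gives
$$\omega\sqrt{R(\widehat\eta)}\ge e^{-L^2/d}-\delta.$$
Finally, $n^\gamma\omega^{-2}=(v/((2\pi)^dd))^\gamma\sim e/(2\pi d)$. Let $d\to\infty$ and then $\delta\to0$.

(c) Take $(1+\varepsilon)\widehat\eta_{1,k}-\varepsilon\widehat\eta_{1,k'}$ with $k'=\lceil2^{d/2}k\rceil$. Its weights satisfy $\|W\|^2\le9/k$. By Lemma 1(a), folding, and $\int\omega^2\,\nu(\mathrm d\omega)\le1$, we have $B(W)^2\le(\beta^2+o(1))h^2$, where
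$$\beta=\sup_{s>0}\frac{|(1+\varepsilon)m(s)-\varepsilon m(\sqrt2s)|}s.$$
As in (11),
$$d\beta^2\to\max_{s>0}\frac{(1-e^{-s})^2(1-\varepsilon e^{-s})^2}{2s}<c_*.$$
By (2), a suitable $k$ gives efficiency at least $(b/\beta)^d/9$. The ratio $b/\beta$ has a limit larger than 1, which proves (c). ∎

**Remark 3.** For $\alpha<1$, nonnegative weights lose a factor of order at least $d^\alpha$. Testing $b$ on $\frac12\omega^{-\alpha}\cos(\omega x_1)$ with $\omega=\sqrt d$ gives $b^2\gtrsim d^{-\alpha}$, so $M_d(1)\gtrsim1$. On the other hand, each $\eta\in\mathcal H$ is within $\omega^{-\alpha}$ of the $\omega^{1-\alpha}$-Lipschitz function $\inf_y\{\eta(y)+\omega^{1-\alpha}|x-y|\}$. The series estimator in (b) therefore has bias at most $2\omega^{-\alpha}$ and constant $O(d^{-\alpha})$.

## 4 Numerical Illustration

The table evaluates the lower bound $(1-\tau/(d+1))^{-d}/(1+\tau^2)$ on the efficiency, rounded down. It is valid for every $\alpha\le1$, and no simulation is involved. The last column is the exact limit from Corollary 6.

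| $\phi(t)$ | $d=1$ | $d=2$ | $d=5$ | $d=10$ | $d=50$ | $d\to\infty$ |
|---|---|---|---|---|---|---|
| $1-2\log t$ | 1.03 | 1.15 | 1.17 | 1.13 | 1.03 | $1$ |
| $-\log t$ | 1.00 | 1.12 | 1.24 | 1.29 | 1.34 | $e/2\approx1.359$ |

The first row is the weight function that Xing, Song and Cheng (2018) used in their experiments, whose simulated designs had $d=5$ and $d=10$.

## 5 Conclusion and Discussion

Logarithmic interpolation lowers the worst-case constant of $k$-NN in every dimension. In high dimension, the weights $-\log t$ save a fraction $1-2/e\approx26\%$ of the data, and no nonnegative weighting saves more. A much larger improvement is possible, but among weighted averages it requires negative weights.

These results concern worst-case regression risk under uniform design. They do not compare the rules at each fixed $\eta$, and they do not cover classification. Theorem 5 holds for every $n$, while the matching upper bounds let $n\to\infty$ before $d\to\infty$. It would be useful to know how large $n$ must be for the gain to appear, and which nonnegative weights are exactly optimal in a fixed dimension.

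## Appendix A. Proof of Lemma 1

Here the positive constants $C$ and $c_1$ may depend on $d$, $\alpha$ and $\phi$. We begin with bounds that hold for all $x\in Q$ and $k<n$.

The volume $F=|Q\cap B(x,r)|$ has the $\mathrm{Beta}(k+1,n-k)$ law. Contracting $Q$ toward $x$ shows that
$$(r/\sqrt d)^d\le F\le vr^d.$$
Since $\mathbb EF^4\le((k+4)/n)^4$, we get $\mathbb E(r/h)^4\le C$.

Given $r$, the $k$ neighbors in random order are $x+rU^i$, where the $U^i$ are iid and uniform on $\{u:|u|<1,\ x+ru\in Q\}$. This set is convex, contains 0, and has volume at least $d^{-d/2}$. So $U^i$ has density at most $C$, and $P(|U^i|\le1/2\mid r)\ge2^{-d}$.

Put $S=\sum_i\phi(|U^i|)$. Hoeffding's inequality for the number of $U^i$ with $|U^i|\le1/2$ gives
$$P(S<c_1k\mid r)\le e^{-c_1k}.\tag{12}$$
Since $\sum_iW_i^2\le1$ and $\mathbb E[\phi(|U^i|)^2\mid r]\le C$, it follows that $k\,\mathbb E\sum_iW_i^2\le C$. Also,
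$$\Big|\sum_iW_i\eta(X_i)-A_h^\phi\eta(x)\Big|\le r^\alpha+h^\alpha.$$

(a) By these bounds and dominated convergence, it suffices to prove both claims at a fixed interior point $x$. There $r/h\to1$ in probability, and Chernoff's bound gives $P(r>2h)\le e^{-c_1k}$ for large $n$. The event $r>2h$ is thus negligible in both claims. On its complement, for large $n$, the $U^i$ are uniform on the whole unit ball.

The law of large numbers gives $k\sum_iW_i^2\to V_\phi$ in probability, so Fatou's lemma gives the lower bound on its mean. For each $\delta>0$, the event $S<(1-\delta)k\,\mathbb E\phi(|U|)$ has exponentially small probability, because the summands are nonnegative. This gives the upper bound $V_\phi/(1-\delta)^2+o(1)$.

Replacing $r$ by $h$ in $\sum_iW_i\eta(x+rU^i)$ changes the sum by at most $|r-h|^\alpha$, which is $o(h^\alpha)$ in mean square. Put $D(u)=h^{-\alpha}(\eta(x+hu)-\eta(x))$, so that $|D|\le1$ on the unit ball. The remaining error is $h^\alpha$ times
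$$\frac{\sum_i\phi(|U^i|)D(U^i)}S-\frac{\mathbb E[\phi(|U|)D(U)]}{\mathbb E\phi(|U|)}.$$
By Chebyshev's inequality this tends to zero in probability, uniformly in $D$. It is bounded by 2, so it also tends to zero uniformly in mean square.

(b) Since $F\le vr^d$, there is $r_0>0$ such that $P(r\ge r_0)\to1$ uniformly in $x$. By (12), the expected total weight of the neighbors with $|U^i|\le\delta$ is at most
$$C\,\mathbb E[\phi(|U|);|U|\le\delta]+e^{-c_1k}.$$
Fix a small $\delta$. For large $n$, with probability at least $1/2$, at least half of the weight lies at distance at least $\delta r_0$ from $x$. Take $\eta=|\cdot-x_0|^\alpha$, with $x_0$ the center of $Q$. On that event, for $|x-x_0|\le\delta r_0/2$,
$$\sum_iW_i\eta(X_i)-\eta(x)\ge\tfrac12(\delta r_0/2)^\alpha-|x-x_0|^\alpha.$$
The right side is bounded away from zero on a fixed neighborhood of $x_0$. ∎

## Appendix B. Proof of Lemma 3

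Write $\psi_d(s)=\mathbb E\cos(s\Theta_1)=\Gamma(d/2)(2/s)^{d/2-1}J_{d/2-1}(s)$, where in this formula $\Gamma(\cdot)$ is the gamma function. The standard identities are
$$m^\circ=1-\psi_d,\qquad m=1-\psi_{d+2},\qquad\psi_d'(s)=-\frac sd\,\psi_{d+2}(s).$$
The density of $\sqrt d\,\Theta_1$ is proportional to $(1-t^2/d)_+^{(d-3)/2}$. It converges in $L^1$ to the standard normal density, which proves the uniform convergence.

For $d\ge20$ this density has four continuous derivatives, and the fourth is bounded by $C(1+t^4)e^{-t^2/5}$. Four integrations by parts give
$$|\psi_d(s)|\le C(1+q)^{-2},\qquad q=s^2/d.\tag{13}$$
Next,
$$sm'(s)=\frac{s^2\psi_{d+4}(s)}{d+2},\qquad s^2m''(s)=\frac{s^2\psi_{d+4}(s)}{d+2}-\frac{s^4\psi_{d+6}(s)}{(d+2)(d+4)}.$$
By (13), both are $O(\min(q,1))$. For $q\le1$, the inequality $1-\cos z\ge z^2/2-z^4/24$ gives
$$m(s)\ge\frac{s^2}{2(d+2)}-\frac{s^4}{8(d+2)(d+4)}\ge\frac q4.$$
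For $q\ge1$ and large $d$, the uniform convergence gives $m(s)\ge1/4$. This proves the bound on the derivatives.

For $\mu>0$, the first positive zero of $J_\mu$ exceeds $\mu$ (Watson, 1944, §15.3). Hence $\psi_{d+2}>0$ on $[0,d/2]$, and $m^\circ$ is increasing there. On $[d/2,\infty)$, (13) gives $|m^\circ-1|\le C/d^2$. In particular, $m^\circ\le1+C/d^2$ everywhere. The last claim follows by treating $s'\le d/2$ and $s'>d/2$ separately. ∎

## Appendix C. Proof of Lemma 7

The field $Z$ is stationary and Gaussian, with covariance $N^{-1}\sum_{\xi\in\Xi}\cos(\xi\cdot(x-y))$. The symmetry of $\Xi$ and the convergence of Riemann sums give, for large $\omega$ and all unit vectors $u$,
$$\frac1N\sum_\xi(u\cdot\xi)^2\le\frac{\omega^2}d,\qquad\frac1N\sum_\xi(u\cdot\xi)^4\le\frac{4\omega^4}{d^2}.$$
Fix $L,\varepsilon>0$, and consider $S(u,y)=u\cdot\nabla Z(y)/\omega$ for $|u|=1$ and $|y|\le2L/\omega$. Its variance is at most $1/d$. The moment bounds and Cauchy–Schwarz give, for every $\theta>0$,
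$$\begin{aligned}
\mathbb E\big(S(u,y)-S(u',y')\big)^2&\le\Big(\frac{|u-u'|}{\sqrt d}+\frac{2\omega|y-y'|}d\Big)^2\\
&\le(1+\theta)\frac{|u-u'|^2}d+(1+\theta^{-1})\frac{4\omega^2|y-y'|^2}{d^2}.
\end{aligned}$$

We use two facts about bounded centered Gaussian processes (Adler and Taylor, 2007, Chapter 2). The Sudakov–Fernique inequality says that increasing all mean squared increments cannot decrease the expected supremum. The Borell–TIS inequality says that $P(\sup S>\mathbb E\sup S+t)\le e^{-t^2/(2\sigma^2)}$ when all variances are at most $\sigma^2$.

Compare $S$ with the process
$$\sqrt{\frac{1+\theta}d}\;u\cdot g+\frac{2\omega}d\sqrt{1+\theta^{-1}}\;y\cdot g',$$
where $g$ and $g'$ are independent standard normal vectors. This gives
$$\mathbb E\sup S\le\sqrt{1+\theta}+4L\sqrt{(1+\theta^{-1})/d}.$$
With $\theta=d^{-1/2}$, the right side tends to 1. By Borell–TIS and stationarity, for every $x$ and all large $\omega$,
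$$P\Big(\sup_{|y-x|\le2L/\omega}|\nabla Z(y)|>(1+\varepsilon)\omega\Big)\le p_d,\qquad p_d\to0.\tag{14}$$

Let $Z^L$ be $Z$ clipped to $[-L,L]$, and define
$$\widetilde Z(x)=\inf_y\big\{Z^L(y)+(1+\varepsilon)\omega|x-y|\big\}.$$
This function is 1-periodic, $(1+\varepsilon)\omega$-Lipschitz and bounded by $L$. Points $y$ farther than $2L/\omega$ from $x$ cannot lower the infimum below $Z^L(x)$. So $\widetilde Z(x)=Z^L(x)$ outside the event in (14), and
$$\big(\mathbb E\|\widetilde Z-Z\|_{\rm per}^2\big)^{1/2}\le2L\sqrt{p_d}+\big(\mathbb E(|Z(0)|-L)_+^2\big)^{1/2}.$$
Put $\eta_Z=\widetilde Z/((1+\varepsilon)\omega)$. Since $\mathbb E\|Z\|_{\rm per}^2=1$, the division by $1+\varepsilon$ adds at most $\varepsilon$ to this error. Choose $\varepsilon=\delta/3$, then $L$ large, and then $d_1$ large. ∎
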